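\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbf{R}}
\newcommand{\cX}{\overline X}
\newcommand{\cY}{\overline Y}
\newcommand{\yn}{y_\emptyset}
\newcommand{\Pl}{\Pi_{\rm lot}}
\newcommand{\Pd}{\Pi_{\rm det}}
\newcommand{\e}{\epsilon}
\newcommand{\hyp}[1]{\textup{\textbf{(#1)}}}
\newcommand{\BL}{\hyp{B3$_\Lambda$}}

\begin{document}

\title[Screening without lotteries]
{When is multidimensional screening without lotteries nearly optimal?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A principal facing agents with multidimensional private types may earn more by selling lotteries than by pricing definite products. We compare her two optimal profits in the framework of Figalli, Kim and McCann: utility is quasilinear, types and products have the same dimension, the preference $b(x,y)$ is smooth, bi-twisted and bi-convex on bounded domains, and costs are $b^*$-convex. Let $\Gamma(b)$ be the supremum of the ratio over all such costs, all null products and all populations. We show that (i) $\Gamma(b)=1$ if and only if $b$ is non-negatively cross-curved; (ii) $\Gamma(b)$ is finite under the strict condition of Ma, Trudinger and Wang, with a bound depending only on a lower curvature bound and on the size of $b$; and (iii) $\Gamma(b)$ is infinite for every preference violating their weak condition. For real analytic preferences on semianalytic domains, with a strictly convex type space, we give a necessary and sufficient condition for $\Gamma(b)$ to be finite. Thus the curvature that governs continuity of optimal transport maps also governs whether ordinary price menus secure a fixed share of the optimal profit.
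\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

A seller who cannot tell her customers apart must let them sort themselves, by offering a menu from which each takes what he likes best. In most of the theory of nonlinear pricing, the entries of this menu are definite products at definite prices. They need not be. A hotel chain marketing rooms $y\in Y$ to travellers (``agents'') $x\in X$ can also sell a booking whose location and category are drawn at random after payment. Suppose the seller (the ``principal'') knows the value $b(x,y)$ of room $y$ to traveller $x$, her cost $c(y)$ of providing it, and the distribution $\mu$ of travellers. What share of her profit does she give up by refusing to randomize?

When types and products are one-dimensional the answer is often none. Sufficient conditions for this were given by Maskin and Riley \cite{MR}, Jullien \cite{J} and Strausz \cite{S}; see Augias \cite{A} for a recent account. In several dimensions lotteries can help \cite{T} \cite{MV}, and can help enormously. Briest, Chawla, Kleinberg and Weinberg \cite{BCKW} discovered that they may raise the revenue from a few indivisible goods by an arbitrarily large factor, and Hart and Nisan \cite{HN} showed that two goods suffice. The best known positive results restrict the population: deterministic prices earn a constant share of the optimum when the values of different goods are independent \cite{CMS} \cite{BILW}. In multidimensional screening, however, one would like to allow arbitrary correlations and to ask instead which \emph{preferences} make price menus adequate.

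A natural setting for this question is that of Figalli, Kim and McCann \cite{FKM}, in which $X,Y\subset\R^n$ are continua. Restricting attention to pure strategies, they showed that the indirect utilities available to the principal form a convex set precisely when $b$ is \emph{non-negatively cross-curved}. If in addition every product is efficient for some type, her problem is then a convex program, as it is for the bilinear preferences of Rochet and Chon\'e \cite{RC}. Their theory has since been extended to unequal dimensions \cite{P} and to nonlinear price effects \cite{MZ}, and has led to regularity results \cite{MRZ}. Non-negative cross-curvature strengthens the condition that Ma, Trudinger and Wang \cite{MTW} \cite{TW} introduced to prove smoothness of optimal transport maps. It is natural to wonder what the original condition means for the principal's profit, and how much is lost once convexity is gone.

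We show that these questions have a common answer. Let $\Gamma(b)$ be the largest factor by which lotteries can increase profit, in any market of this framework with preference $b$. Theorem~\ref{T:main} distinguishes three regimes. Lotteries are always worthless exactly when cross-curvature is non-negative. They are worth at most a constant factor, whatever the population, under the strict Ma--Trudinger--Wang condition, although the principal's problem need no longer be convex. And if the weak Ma--Trudinger--Wang condition fails at even one point, by however little, then $\Gamma(b)=\infty$. The last statement is an economic counterpart of Loeper's construction of discontinuous optimal maps \cite{L}.

Between the weak and strict conditions both outcomes occur. Theorem~\ref{T:exact} settles this borderline for real analytic preferences, on semianalytic domains with a strictly convex type space. There $\Gamma(b)$ is finite if and only if the weak condition holds and any two types who agree on the relative values of a segment of products also agree on how that segment is parameterized.

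\section{Hypotheses: preferences and their curvature}

We adopt throughout the standing hypotheses of \cite{FKM}. For every $(x,y)\in\cX\times\cY$:

\noindent\hyp{B0} $X,Y\subset\R^n$ are bounded open sets and $b\in C^4(\cX\times\cY)$;

\noindent\hyp{B1} (bi-twist) $D_xb(x,\cdot)$ and $D_yb(\cdot,y)$ map $\cY$ and $\cX$ diffeomorphically onto their images;

\noindent\hyp{B2} (bi-convexity) the sets $Y_x:=D_xb(x,Y)$ and $X_y:=D_yb(X,y)$ are convex.

A curve $y_t$ in $\cY$ is a \emph{segment based at} $x$ if $D_xb(x,y_t)$ is an affine function of $t$. The parameterization is part of this definition, and $t\in[0,1]$ unless stated otherwise. Segments $x_a$ in $\cX$ based at $y$ are defined symmetrically. Given a base point, any two points are joined by exactly one segment.

For vectors $\xi$ at $x$ and $\eta$ at $y$, define the pairing and the \emph{cross-curvature} by
\begin{equation}\label{R}
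\langle\xi,\eta\rangle:=b_{i,k}\xi^i\eta^k,\qquad
R(\xi,\eta):=\big(b_{ij,kl}-b_{ij,m}b^{m,r}b_{r,kl}\big)\xi^i\xi^j\eta^k\eta^l .
\end{equation}
Indices before the comma denote derivatives in $x$, those after it derivatives in $y$, and $(b^{m,r})$ is the inverse of $(b_{r,m})$. We shall compare the following conditions, each imposed at all points of $\cX\times\cY$:

\noindent\hyp{B3} (non-negative cross-curvature) $R(\xi,\eta)\ge0$ for all $\xi,\eta$;

\noindent\BL\ (cross-curvature bounded below) $R(\xi,\eta)\ge-2\Lambda\langle\xi,\eta\rangle^2$ for all $\xi,\eta$, where $\Lambda\ge0$ is a constant;

\noindent\hyp{A3s} (strict Ma--Trudinger--Wang) $R(\xi,\eta)>0$ if $\langle\xi,\eta\rangle=0$ and $\xi,\eta\ne0$;

\noindent\hyp{A3w} (weak Ma--Trudinger--Wang) $R(\xi,\eta)\ge0$ if $\langle\xi,\eta\rangle=0$.

\noindent The borderline case calls for one more:

\noindent\hyp{B3w} condition \hyp{A3w} holds, and whenever $x,z\in X$ and $b(z,y_t)-b(x,y_t)$ is constant along a segment $y_t$ based at $x$, the curve $y_t$ is also a segment based at $z$.

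\begin{remark}[Origins and relations of the conditions]
Conditions \hyp{A3s} and \hyp{A3w} come from \cite{MTW} and \cite{TW}. Kim and McCann \cite{KM1} \cite{KM2} identified $R$ as a pseudo-Riemannian sectional curvature and studied \hyp{B3}. In their geometry \BL\ is a one-sided bound on the normalized curvature. Equality holds in it for a logarithmic preference, whose constant curvature is discussed by Wong and Yang \cite{WY}. Each of \hyp{B3} and \hyp{A3s} implies \BL\ for some $\Lambda$ (Lemma~\ref{L:curv}), and our two theorems together show that \BL\ implies \hyp{B3w}.
\end{remark}

\section{Results concerning the value of lotteries}\label{S:results}

A cost $c:\cY\to\R$ is \emph{$b^*$-convex} if $c(y)=\max_{x\in\cX}[b(x,y)-w(x)]$ for some continuous $w$. Every product is then \emph{efficient} for some type $z\in\cX$, meaning that it maximizes $b(z,\cdot)-c$. This is the hypothesis on costs made in \cite{FKM}. Without it, lotteries could be profitable merely as a cheap imitation of expensive products.

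A \emph{market} consists of a $b^*$-convex cost $c$, a null product $\yn\in\cY$ which must be offered at cost, and a population $\mu$, which is a finite Borel measure on $\cX$. The gain from trade is
\[
s(x,y):=b(x,y)-c(y)-b(x,\yn)+c(\yn).
\]
A \emph{lottery} is a Borel probability measure $p$ on $\cY$. We write $s(x,p):=\int s(x,y)\,dp(y)$, and $[y]$ for the lottery yielding $y$ with certainty. An \emph{option} $(p,\pi)$ is a lottery sold at its expected cost plus a markup $\pi\ge0$. A \emph{menu} is a set of options which contains $([\yn],0)$ and is closed, lotteries being given the weak-$*$ topology. Negative markups can be ignored, since deleting such options never lowers profit.

Facing a menu, agent $x$ obtains the utility
\[
U(x)=\max_{(p,\pi)}\,[s(x,p)-\pi]\ge0
\]
in excess of his reservation level. As in \cite{FKM}, he breaks ties in favour of the principal. We say he \emph{pays} the markup of his chosen option. This payment is upper semicontinuous in $x$, and its integral against $\mu$ is the profit. Let $\Pl$ be the supremum of profit over all menus. Let $\Pd$ be the supremum over \emph{deterministic} menus, whose lotteries all have the form $[y]$; this is the value of the problem studied in \cite{FKM}.

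\begin{definition}[Value of lotteries]
$\Gamma(b)\in[1,\infty]$ is the least constant such that $\Pl\le\Gamma(b)\Pd$ in every market with preference $b$, and is infinite if there is no such constant.
\end{definition}

The value of $\Gamma(b)$ is unchanged if we admit only finitely supported populations, or only populations with smooth positive densities (Lemma~\ref{L:discount}). We measure the size of $b$ by the maximum $M$ over $\cX^2\times\cY^2$ of its cross-difference
\[
\delta(x,z;y,y'):=b(z,y')-b(z,y)-b(x,y')+b(x,y).
\]

\begin{theorem}[Curvature controls the value of lotteries]\label{T:main}
Assume \hyp{B0}--\hyp{B2}.
\begin{enumerate}
\item[(a)] $\Gamma(b)=1$ if and only if \hyp{B3} holds.
\item[(b)] There is an absolute constant $C$ such that \BL\ implies
\[
\Gamma(b)\le\big(1+C\sqrt{\Lambda M}\big)^2 .
\]
In particular $\Gamma(b)<\infty$ under \hyp{A3s}.
\item[(c)] If \hyp{A3w} fails then $\Gamma(b)=\infty$. Indeed, for a single choice of $c$ and $\yn$, the ratio $\Pl/\Pd$ is unbounded as the population varies.
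\end{enumerate}
\end{theorem}

The constant $C$ does not depend on the dimension. The product $\Lambda M$ does not depend on the unit of money, nor on the coordinates chosen for types and products.

\begin{theorem}[The exact threshold]\label{T:exact}
Assume \hyp{B0}--\hyp{B2}. If $\Gamma(b)<\infty$ then \hyp{B3w} holds. The converse is true provided $b$ is real analytic near $\cX\times\cY$, the domains $X$ and $Y$ are semianalytic, and $X_y$ is strictly convex for every $y\in\cY$.
\end{theorem}

Here a set is semianalytic if it is described near each point of $\R^n$ by finitely many analytic equations and inequalities. Strict convexity means that the boundary contains no line segment.

When $n=1$ condition \hyp{A3s} is vacuous, so $\Gamma(b)$ is always finite. This changes as soon as a second good is sold.

\begin{corollary}[All or nothing for two like goods]\label{C:two}
Let $b$ satisfy \hyp{B0}--\hyp{B2}, and let $b_2(x,y):=b(x_1,y_1)+b(x_2,y_2)$ on $X^2\times Y^2$. Then $\Gamma(b_2)=1$ if $b$ satisfies \hyp{B3}, and $\Gamma(b_2)=\infty$ otherwise.
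\end{corollary}

The first two examples below show that all three regimes occur arbitrarily near the bilinear preference. The third shows that \hyp{A3w} is not the exact threshold.

\begin{example}\label{E:product}
Consider the perturbation $b=x\cdot y+F(x)G(y)$ of \cite{MTW} \cite{FKM}, with $|DF|,|DG|<1$ on closed domains for which \hyp{B0}--\hyp{B2} hold. Formula \eqref{R} gives
\[
R(\xi,\eta)=\frac{D^2F(\xi,\xi)\,D^2G(\eta,\eta)}{1+DF\cdot DG}.
\]
If $n\ge2$ and $D^2F>0$, then $\Gamma(b)=1$ when $D^2G\ge0$ everywhere, and $\Gamma(b)=\infty$ otherwise. For instance, on unit balls and for small $\e>0$, the preference $x\cdot y+\e|x|^2|y|^2$ has $\Gamma=1$, whereas $x\cdot y-\e|x|^2|y|^2$ has $\Gamma=\infty$.
\end{example}

\begin{example}
On unit balls, $b=\Lambda^{-1}\log(1+\Lambda\,x\cdot y)$ with $0<\Lambda<1$ satisfies \hyp{B0}--\hyp{B2} and has $R=-2\Lambda\langle\xi,\eta\rangle^2$. Hence $1<\Gamma(b)\le1+O(\sqrt\Lambda)$ as $\Lambda\to0$.
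\end{example}

\begin{example}
Let $b=\log(1+x_1y_1)-\log(1+x_2y_2)$ on $X=Y=(0,1)^2$. Hypotheses \hyp{B0}--\hyp{B2} hold, since $X_y$ and $Y_x$ are rectangles. If $P_1,P_2$ are the contributions of the two coordinates to $\langle\xi,\eta\rangle=P_1+P_2$, then $R=2P_2^2-2P_1^2$, so \hyp{A3w} holds. Now $b$ vanishes when $x$ and $y$ both lie on the diagonal. The diagonal of $\cY$ is a segment based at $(a,a)$ when parameterized to make $y_1/(1+ay_1)$ affine, and this parameterization changes with $a$. So \hyp{B3w} fails and $\Gamma(b)=\infty$.
\end{example}

\section{Mathematical formulation}

We reduce the theorems to three propositions, after recording some elementary facts. If $\yn$ is efficient for $z$ and $y$ is efficient for $z'$, then
$\delta(z',x;\yn,y)\le s(x,y)\le\delta(z,x;\yn,y)$. Hence $|s|\le M$, and nobody pays more than $M$. Both $\Pl$ and $\Pd$ are monotone and subadditive in $\mu$, because payments are non-negative. For finitely supported $\mu$ both are attained, by compactness, with at most one non-null option for each type.

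Let $h(x):=\max_y s(x,y)$. Offering every product at the same markup $t>0$, alongside the null option, shows that
\begin{equation}\label{flat}
t\,\mu[h\ge t]\le\Pd .
\end{equation}
If $h\le d$ on the support of $\mu$, integration in $t$ gives, for $\alpha>0$,
\begin{equation}\label{moment}
\int h^{1+\alpha}d\mu\le(1+1/\alpha)\,d^{\alpha}\,\Pd .
\end{equation}

Replacing a lottery by an average product creates errors of higher than first order in $s$. Where $s>0$ these are controlled by \eqref{moment}. The difficulty comes from lotteries which deter a type by a small chance of a product he strongly dislikes. Our first proposition bounds this effect by the optimal profit itself, because the principal could have charged that type for removing the bad outcome.

It involves no geometry. The definitions of Section~\ref{S:results}, and \eqref{flat}--\eqref{moment}, remain valid if $\cY$ is replaced by a compact set $Y'\ni\yn$, and $s$ by any continuous function $\sigma$ vanishing at $y=\yn$.

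\begin{proposition}[Rare disappointments]\label{P:rare}
For $0<\alpha\le1$ there is a constant $C_\alpha$ with the following property. Let $\mu$ have finite support $S$, let $\sigma:S\times Y'\to[-d,d]$ be as above, and let $\Pi$ be the corresponding optimal profit from lotteries on $Y'$. Put
\[
N(x,p):=\big(\max_{Y'}\sigma(x,\cdot)\big)^{1+\alpha}+\int|\sigma(x,y)|^{1+\alpha}dp(y).
\]
For any finite menu $\{(p_k,\pi_k)\}$ with utility $U$, and any $A\ge0$ with $C_\alpha Ad^\alpha\le1$, the function
\[
E(x):=\max_k\big[\sigma(x,p_k)-\pi_k+AN(x,p_k)\big]-U(x)
\]
satisfies $\int E\,d\mu\le C_\alpha Ad^\alpha\,\Pi$.
\end{proposition}

Geometry enters through the following function. Given the segment $y_t$ from $y$ to $y'$ based at $x$, and a second type $z\in\cX$, set
\begin{equation}\label{f}
f_z(t):=b(z,y_t)-b(x,y_t).
\end{equation}
Then $f_z(1)-f_z(0)=\delta(x,z;y,y')$. The initial slope $f_z'(0)$ equals
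\begin{equation}\label{ell}
\ell(x,z;y,y'):=[D_yb(z,y)-D_yb(x,y)]\cdot D^2_{xy}b(x,y)^{-1}[D_xb(x,y')-D_xb(x,y)].
\end{equation}
Under \hyp{B3} the function $f_z$ is convex, so $\ell\le\delta$. To bound $\Gamma(b)$ it is enough that this inequality hold approximately near $\delta=0$.

\begin{proposition}[A criterion for bounded gains]\label{P:bounded}
Assume \hyp{B0}--\hyp{B2}. Suppose there are $A>0$ and $0<\alpha\le1$ such that, on $\cX^2\times\cY^2$ and for all $r\in\R$,
\begin{equation}\label{holder}
\delta\le r\quad\Longrightarrow\quad\ell\le r+A|r|^{1+\alpha}.
\end{equation}
Then $\Gamma(b)<\infty$.
\end{proposition}

In the other direction, gains are unbounded when the products worth selling to some marginal types are totally ordered, while lotteries over those products are not.

\begin{proposition}[A criterion for unbounded gains]\label{P:unbounded}
Assume \hyp{B0}--\hyp{B2} and fix $c$ and $\yn$. Let $K\subset\cY$ be a compact set containing points $\yn,y_*,y^*$, let $\phi:K\to[0,1]$, let $L<\infty$, and let $I\subset(0,1)$ be a compact interval of positive length. Suppose each $\tau\in I$ has a type $z_\tau\in X$ and a vector $\xi_\tau$ such that
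\begin{enumerate}
\item[(i)] $s(z_\tau,\cdot)\le0$, with equality exactly on $K$;
\item[(ii)] $V_\tau(y):=\xi_\tau\cdot D_xs(z_\tau,y)$ satisfies $V_\tau(y_*)=\tau$, $V_\tau(y^*)=1$, and
\[
V_\tau(y)-V_\tau(y')\le L\,(\phi(y)-\phi(y'))_+\qquad\text{for }y,y'\in K.
\]
\end{enumerate}
Then $\Pl/\Pd$ is unbounded over finitely supported populations in $X$.
\end{proposition}

\section{Discussion, extensions, and conclusions}

For a finite population, $\Pl$ is the value of a linear program whose unknowns are the lotteries and markups assigned to the types. Theorem~\ref{T:main}(a) therefore adds to the characterization in \cite{FKM}: non-negative cross-curvature holds exactly when this relaxation is exact in every market. That it is sufficient is a short consequence of their convexity results and Jensen's inequality. Parts (b) and (c) describe what remains beyond convexity. Under \hyp{A3s} the relaxation is still accurate to a constant factor, and without \hyp{A3w} it gives no multiplicative guarantee at all.

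Figalli, Kim and McCann suggested that conclusions drawn from the bilinear model might not survive perturbations violating \hyp{B3}. They had bunching and exclusion in mind, which we do not address. For the optimality of price menus, Example~\ref{E:product} bears out their warning in a strong form.

The quantity $\Gamma(b)$ describes a worst case. Our unbounded ratios use a cost adapted to $b$ and, as in \cite{BCKW} \cite{HN}, populations whose gains from trade range over many orders of magnitude. We do not know whether the dependence on $\Lambda M$ in Theorem~\ref{T:main}(b) is optimal, nor whether the additional hypotheses in the converse part of Theorem~\ref{T:exact} can be removed.

\begin{remark}[Long-term contracts]
Suppose types are permanent, consumption is a flow, and both parties discount at unit rate. A plan delivering $y(t)$ at each time $t\ge0$ has the same value and cost as the lottery obtained by pushing $e^{-t}dt$ forward through $y(\cdot)$. Every lottery arises from a measurable plan. So $\Gamma(b)$ also measures how much a principal with commitment can gain by offering a menu of time-varying plans in place of one unchanging price list, and both theorems apply to that comparison.
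\end{remark}

\section{Proofs}

We begin with the behaviour of the functions \eqref{f}. The identity below is the computation of Kim and McCann \cite{KM1} \cite{KM2}, also used in \cite{FKM}. Part (ii) is a known quantitative form of Loeper's maximum principle; see \cite[Chapter~12]{V} and \cite{GK}. We include the short proof.

\begin{lemma}[Curvature along segments]\label{L:curv}
Let $f=f_z$ be given by \eqref{f}. Fix $t$, and let $x_a$ be the segment from $x$ to $z$ based at $y_t$. Then
\begin{equation}\label{identity}
f'(t)=\langle\dot x_a,\dot y_t\rangle\ \text{ for every }a,\qquad
f''(t)=\int_0^1(1-a)R(\dot x_a,\dot y_t)\,da .
\end{equation}
\begin{enumerate}
\item[(i)] Under \BL\ with $\Lambda>0$, the function $e^{\Lambda f}$ is convex.
\item[(ii)] Under \hyp{A3w}, $f''\ge-\kappa|f'|$ on $[0,1]$. Here $\kappa$ is at most a constant $\kappa_0(b)$, and tends to zero uniformly as $|x-z|\,|y_0-y_1|\to0$.
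\item[(iii)] \hyp{A3s} implies \BL\ for some $\Lambda$.
\end{enumerate}
The same statements hold with types and products interchanged.
\end{lemma}

\begin{proof}
We have $f'(t)=[D_yb(z,y_t)-D_yb(x,y_t)]\cdot\dot y_t$, and the bracket is the constant $a$-derivative of $D_yb(x_a,y_t)$. Next put $g(a):=f''_{x_a}(t)$. Then $g(0)=0$, and $g'(0)=0$ because $D_xb(x,y_t)$ is affine in $t$. Differentiating twice and using the segment equation $b_{ij,k}\dot x^i\dot x^j+b_{i,k}\ddot x^i=0$ gives $g''(a)=R(\dot x_a,\dot y_t)$. Taylor's formula yields \eqref{identity}.

Under \BL\ we get $f''\ge-\Lambda f'^2$, which is (i). For unit vectors $\xi,\eta$, a change in $\eta$ of size $O(|\langle\xi,\eta\rangle|)$ makes the pairing vanish. So \hyp{A3w} gives $R(\xi,\eta)\ge-C(b)|\xi||\eta||\langle\xi,\eta\rangle|$ for all $\xi,\eta$. This proves (ii) with $\kappa=C(b)\max_{a,t}|\dot x_a||\dot y_t|$. Under \hyp{A3s}, compactness makes $R$ positive on unit vectors with sufficiently small pairing. It is bounded on all unit vectors, whence (iii). Finally, \eqref{R} is symmetric in $x$ and $y$.
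\end{proof}

Suppose $f''\ge-\kappa|f'|$ on $[0,1]$, and let $t'\le t$. Comparison with the equation $g'=-\kappa|g|$ gives
\begin{equation}\label{ode}
f'(t)\ge e^{-\kappa}f'(t')\ \text{ if }f'(t')\ge0,\qquad
f'(t)\ge e^{\kappa}f'(t')\ \text{ if }f'(t')\le0 .
\end{equation}
In particular $f\le\max\{f(0),f(1)\}$. Taking $t'=0$ and integrating, we also find
\begin{equation}\label{slope}
f(1)-f(0)\le r\quad\Longrightarrow\quad f'(0)\le r+(e^\kappa-1)|r| .
\end{equation}

The next device repairs small violations of incentive compatibility. It is attributed to Nisan in \cite{BBHM}; see also Madar\'asz and Prat \cite{MP}. An option $(p,\pi)$ of a menu has \emph{regret} $U(x)-s(x,p)+\pi$ for type $x$.

\begin{lemma}[Discounting]\label{L:discount}
Suppose each type $x$ is assigned an option of a given menu, with markup at least $\pi(x)\ge0$ and regret at most $r(x)$. If all markups are multiplied by $1-\theta\in(0,1)$, then $x$ pays at least $(1-\theta)(\pi(x)-r(x)/\theta)$. Consequently
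\begin{equation}\label{root}
\Big(\int\pi\,d\mu\Big)^{1/2}\le\Pi^{1/2}+\Big(\int r\,d\mu\Big)^{1/2},
\end{equation}
where $\Pi$ is the supremum of the profits of the discounted menus. The same holds with any $\sigma$ in place of $s$. Moreover, $\Gamma(b)$ may be computed using only finitely supported populations, or only smooth positive densities.
\end{lemma}

\begin{proof}
Let $x$ be assigned $(p,\pi)$, and choose the discounted form of $(p',\pi')$. Adding
\[
s(x,p')-(1-\theta)\pi'\ge s(x,p)-(1-\theta)\pi
\quad\text{and}\quad s(x,p)-\pi\ge s(x,p')-\pi'-r(x)
\]
gives $\pi'\ge\pi-r(x)/\theta$. Integrating and optimizing over $\theta$ gives \eqref{root}.

Suppose two populations of unit mass can be coupled so that $|s(x,\cdot)-s(x',\cdot)|\le\e$ for coupled types. The option chosen by $x$ then has regret at most $2\e$ for $x'$, and conversely. Integrating the pointwise bound over the coupling shows that the two values of $\Pl^{1/2}$ differ by at most $\sqrt{2\e}$, and likewise for $\Pd^{1/2}$. Every population can be approximated in this sense by finitely supported ones, and by smooth densities. Adding a small constant to a density changes profits by at most $M$ times the added mass.
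\end{proof}

From now on populations have finite support. We turn to the estimate on which both upper bounds rest.

\begin{proof}[Proof of Proposition \ref{P:rare}]
Write $h(x)=\max_{Y'}\sigma(x,\cdot)$, and let $g_k(x)\ge0$ be the regret of option $k$ for $x$. For $j\ge1$ put $d_j:=2^{-j}d$ and
\[
E_j(x):=\max_k\Big[\tfrac12d_j\,p_k[\sigma(x,\cdot)\le-d_j]-g_k(x)\Big]\ge0 .
\]
We claim that
\begin{equation}\label{upgrade}
\int E_j\,d\mu\le4(j+3)\Pi .
\end{equation}

Fix $j$, and consider a type $x$ with $E_j(x)>0$. Let $k=k(x)$ attain the maximum, and let $r(x):=p_k[\sigma(x,\cdot)\le-d_j]$. Then
\[
g_k(x)<\tfrac12d_jr(x),\qquad E_j(x)\le\tfrac12d_jr(x).
\]
Define the \emph{upgrade for $x$} by moving this mass $r(x)$ of $p_k$ to $\yn$, and raising the markup to $\pi_k+d_jr(x)/4$. It gives $x$ a utility of at least
\[
U(x)-g_k(x)+d_jr(x)-\tfrac14d_jr(x)>U(x)+\tfrac14d_jr(x).
\]
Since $\sigma\ge-d$, the upgrade for another type $z$ gives $x$ at most $U(x)+d\,r(z)$.

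Divide the types with $E_j>0$ into $j+3$ classes, according to the residue of $\lfloor\log_2r(x)\rfloor$ modulo $j+3$. For $x,z$ in one class, either $r(z)>r(x)/2$ or $r(z)<2^{-j-2}r(x)$. In the second case $d\,r(z)<d_jr(x)/4$, so $x$ strictly prefers his own upgrade to that for $z$. He also strictly prefers it to the null option.

Now offer only the null option and the upgrades for one class. Each member $x$ of the class selects an upgrade with $r(z)>r(x)/2$. He therefore pays at least $d_jr(x)/8\ge E_j(x)/4$. This menu earns at most $\Pi$, and summing over classes proves \eqref{upgrade}.

To finish, observe that
\[
|\sigma(x,y)|^{1+\alpha}\le h(x)^{1+\alpha}+\sum_{j\ge1}4d_j^{1+\alpha}\,\mathbf 1_{\{\sigma(x,y)\le-d_j\}} .
\]
Put $w_j:=8Ad_j^\alpha$. If $C_\alpha\ge8\sum_j2^{-j\alpha}$, our hypothesis on $A$ gives $\sum w_j\le1$, so $-g_k\le-\sum_jw_jg_k$. Hence
\[
E=\max_k[AN(\cdot,p_k)-g_k]\le2Ah^{1+\alpha}+\sum_jw_jE_j .
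\]
By \eqref{moment} and \eqref{upgrade}, the proposition holds with
$C_\alpha=2(1+1/\alpha)+32\sum_{j\ge1}(j+3)2^{-j\alpha}$.
\end{proof}

Under \BL, lotteries would be worthless if agents had a suitable constant taste for risk. The next proof compares the true market with one that has such a taste built into its gains from trade.

\begin{proof}[Proof of Theorem \ref{T:main}(b)]
We may assume $\Lambda>0$, since the case $\Lambda=0$ follows in the limit. Put $d:=\min\{M,1/\Lambda\}$. Types with $h>d$ exist only if $d=1/\Lambda$, and by \eqref{flat} they contribute at most $M\mu[h>d]\le\Lambda M\,\Pd$ to $\Pl$. Set them aside, and assume $h\le d$ on the support $S$ of $\mu$.

Let $\sigma:=(e^{\Lambda s}-1)/\Lambda$, and let $\Pi_\sigma$ be the optimal lottery profit when $\sigma$ replaces $s$. On $S\times\cY$ we have
\begin{equation}\label{sigma}
-d\le\sigma\le2h\le2d,\qquad0\le\sigma-s\le\frac{4\Lambda M}{d}\,\sigma^2 .
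\end{equation}
To check the last inequality when $|\Lambda s|\le1$, use $\sigma-s\le\Lambda s^2$ and $|\sigma|\ge|s|/2$. In the remaining case $s<-1/\Lambda$, so $d=1/\Lambda$, $|\sigma|\ge d/2$ and $\sigma-s\le M$.

\emph{Step 1: from $s$ to $\sigma$.} Take a finite menu attaining $\Pl$. Let $x$ choose $(p_x,\pi_x)$ from it under $s$, and $(p_x^*,\pi^*_x)$ under $\sigma$. Since
\[
\sigma(x,p_x)-\pi_x\ge s(x,p_x)-\pi_x\ge s(x,p^*_x)-\pi^*_x,
\]
the first option has $\sigma$-regret at most $(\sigma-s)(x,p_x^*)$. Apply Proposition~\ref{P:rare} with $\alpha=1$, with $2d$ in place of $d$, and with any admissible $A>0$. Since $E(x)\ge AN(x,p_x^*)$, it gives
\[
\iint\sigma(x,y)^2\,dp^*_x(y)\,d\mu(x)\le2C_1d\,\Pi_\sigma .
\]
By \eqref{sigma} the total regret is at most $8C_1\Lambda M\,\Pi_\sigma$. Thus \eqref{root} yields
\begin{equation}\label{step1}
\Pl^{1/2}\le\big(1+\sqrt{8C_1\Lambda M}\big)\Pi_\sigma^{1/2}.
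\end{equation}

\emph{Step 2: from $\sigma$ to definite products.} Now take a finite menu attaining $\Pi_\sigma$, with utility $U$ and choices $(p_x,\pi_x)$. For $z\in\cX$ define
\[
W_x(z):=\frac1\Lambda\log\int e^{\Lambda s(z,y)}dp_x(y)
=\frac1\Lambda\log\big(1+\Lambda\sigma(z,p_x)\big)\le\sigma(z,p_x).
\]
Let $\tilde p_x$ be the probability measure $e^{\Lambda(s(x,\cdot)-W_x(x))}p_x$. By \hyp{B1}--\hyp{B2} there is a product $\bar y_x\in\cY$ with $D_xb(x,\bar y_x)=\int D_xb(x,y)\,d\tilde p_x(y)$. Lemma~\ref{L:curv}(i) says that $e^{\Lambda(s(z,y)-s(x,y))}$ is a convex function of $D_xb(x,y)$. So Jensen's inequality for $\tilde p_x$ gives
\begin{equation}\label{jensen}
s(z,\bar y_x)-s(x,\bar y_x)\le W_x(z)-W_x(x)\qquad\text{for all }z\in\cX .
\end{equation}
If $\bar y_x$ is efficient for $z$ then $s(z,\bar y_x)\ge W_x(z)$. This choice of $z$ in \eqref{jensen} shows $s(x,\bar y_x)\ge W_x(x)$.

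Offer the null option, and each $\bar y_x$ at the markup $\pi_x+s(x,\bar y_x)-W_x(x)\ge\pi_x$. By \eqref{jensen}, the latter option gives any $z\in S$ at most $W_x(z)-\pi_x\le U(z)$. It gives $x$ exactly $W_x(x)-\pi_x$. Since $0\le\sigma(x,p_x)\le2h(x)$, its regret for $x$ is at most
\[
\sigma(x,p_x)-W_x(x)\le\tfrac12\Lambda\,\sigma(x,p_x)^2\le2\Lambda h(x)^2 .
\]
By \eqref{moment} the total regret is at most $4\Lambda d\,\Pd$. Hence \eqref{root} gives
$\Pi_\sigma^{1/2}\le(1+2\sqrt{\Lambda d})\,\Pd^{1/2}$.

Combining this with \eqref{step1}, and restoring the types set aside, we obtain
\[
\Gamma(b)\le\Lambda M+\big(1+\sqrt{8C_1\Lambda M}\big)^2\big(1+2\min\{1,\sqrt{\Lambda M}\}\big)^2 .
\]
This is at most $(1+C\sqrt{\Lambda M})^2$ for an absolute constant $C$. The assertion about \hyp{A3s} follows from Lemma~\ref{L:curv}(iii).
\end{proof}

Under the weaker hypothesis \eqref{holder} we have no exact Jensen inequality. We instead localize until its error can be absorbed.

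\begin{proof}[Proof of Proposition \ref{P:bounded}]
Fix $d>0$ with $32C_\alpha Ad^\alpha\le1$. Partition $\cX$ into finitely many cells, say $Q$ of them, such that $|\delta(x,z;\cdot,\cdot)|\le d/4$ whenever $x,z$ share a cell. Neither $d$ nor $Q$ depends on the market. By \eqref{flat}, types with $h>d$ contribute at most $(M/d)\Pd$ to $\Pl$. We shall prove $\Pl\le36\,\Pd$ when the support $S$ of $\mu$ lies in one cell and $h\le d$ on $S$. Subadditivity and monotonicity then give $\Gamma(b)\le M/d+36Q$.

\emph{Step 1: removing very bad products.} Fix $x_*\in S$ and set $Y':=\{y\in\cY\mid s(x_*,y)\ge-3d/4\}$. Then $\yn\in Y'$ and $|s|\le d$ on $S\times Y'$. For $x\in S$ and $y\notin Y'$ we have $s(x,y)/s(x_*,y)\in[2/3,4/3]$. In particular $s(x,y)<0$ there, so $h(x)$ is attained in $Y'$. Let $\Pi'$ be the optimal profit from lotteries on $Y'$.

Take a finite menu attaining $\Pl$. Replace each option $(p,\pi)$ by $(p',T/3)$, where $p'$ is obtained by moving the mass outside $Y'$ to $\yn$, and
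\[
T:=\pi+\int_{\cY\setminus Y'}|s(x_*,y)|\,dp(y).
\]
Then $s(x,p)-\pi=s(x,p')-T(x)$ for some $T(x)\in[2T/3,4T/3]$. Suppose $x$ chose option $1$ before the replacement, and chooses option $2$ after it. Adding the two incentive inequalities gives
\[
T_2\ge T_2(x)-T_2/3\ge T_1(x)-T_1/3\ge T_1/3 .
\]
So he now pays $T_2/3\ge\pi_1/9$. This proves $\Pl\le9\Pi'$.

\emph{Step 2: rounding.} Take a finite menu attaining $\Pi'$, with utility $U$ and choices $(p_x,\pi_x)$. Define $N$ and $E$ by Proposition~\ref{P:rare}, with $\sigma=s$ and with $4A$ in place of $A$. Then
\[
E(x)\ge4AN(x,p_x),\qquad\int E\,d\mu\le\Pi'/8 .
\]
Define $\bar y_x\in\cY$ by $D_xb(x,\bar y_x)=\int D_xb(x,y)\,dp_x(y)$, and put $\bar s_x:=s(x,\bar y_x)\le h(x)$. By \eqref{ell}, $\int\ell(x,z;\bar y_x,y)\,dp_x(y)=0$ for every $z\in\cX$. So \eqref{holder} gives
\begin{equation}\label{approxJ}
\int\big(r+A|r|^{1+\alpha}\big)\,dp_x\ge0
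\end{equation}
for any continuous function $r(y)$ dominating
\[
\delta(x,z;\bar y_x,y)=s(z,y)-s(z,\bar y_x)-s(x,y)+\bar s_x .
\]

First choose $z$ for which $\bar y_x$ is efficient. We may then take $r(y)=(\bar s_x)_+-s(x,y)$ in \eqref{approxJ}, which yields
\begin{equation}\label{own}
(\bar s_x)_+\ge s(x,p_x)-2AN(x,p_x).
\end{equation}
Form a deterministic menu from the null option and the products $\bar y_x$ with $\bar s_x\ge0$, at markups
\[
\bar\pi_x:=\pi_x+\bar s_x-s(x,p_x)+4AN(x,p_x).
\]
By \eqref{own}, $\bar\pi_x\ge\pi_x$. Such an option gives $x$ himself the utility $U(x)-4AN(x,p_x)\ge U(x)-E(x)$.

We claim it gives each $z\in S$ at most $U(z)+E(z)$. This is clear if $s(z,\bar y_x)<0$. Otherwise $0\le s(z,\bar y_x)\le h(z)$, and we take $r=\delta(x,z;\bar y_x,\cdot)$ in \eqref{approxJ}. This $r$ is a sum of four terms, so $\int|r|^{1+\alpha}dp_x\le4N(x,p_x)+4N(z,p_x)$. Rearranging gives
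\[
s(z,\bar y_x)-\bar\pi_x\le s(z,p_x)-\pi_x+4AN(z,p_x)\le U(z)+E(z),
\]
as claimed.

Each $x$ with $\bar s_x\ge0$ thus has an option with markup at least $\pi_x$ and regret at most $2E(x)$. After discounting he pays at least $(1-\theta)(\pi_x-2E(x)/\theta)$. The same bound holds trivially if $\bar s_x<0$, for then \eqref{own} gives $\pi_x\le s(x,p_x)\le E(x)$. Integrating and optimizing over $\theta$, we find
$(\Pi')^{1/2}\le\Pd^{1/2}+(\Pi'/4)^{1/2}$. Hence $\Pi'\le4\Pd$.
\end{proof}

We come to the lower bounds. The use of types at widely separated scales in the next proof follows \cite{BCKW} and \cite{HN}.

\begin{proof}[Proof of Proposition \ref{P:unbounded}]
A lottery $p$ on $\{\yn,y_*,y^*\}$ has mean value $V_\tau(p)=\tau p[y_*]+p[y^*]$. Lemma~\ref{L:stairs} provides $g>0$, points $\tau_1,\dots,\tau_J\in I$, and such lotteries $p_0=[\yn],p_1,\dots,p_J$, with $Jg$ as large as we please and
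\begin{equation}\label{gap}
V_j(p_j)\ge V_j(p_k)+g\qquad(0\le k<j\le J).
\end{equation}
Here and below a subscript $j$ on $V$, $z$ or $\xi$ stands for $\tau_j$.

Let $\gamma:=\frac15\min\{g,1/J\}$. Place mass $1/\e_j$ at $x_j:=z_j+\e_j\xi_j\in X$. We choose $\e_J,\e_{J-1},\dots,\e_1>0$ in this order, each so small that:
\begin{enumerate}
\item $|s(x_j,y)-s(z_j,y)-\e_jV_j(y)|\le\gamma\e_j$ for all $y\in\cY$;
\item $\e_j<\e_l$ and $h(x_j)\le\gamma\e_l$ for all $l>j$;
\item whenever $s(x_j,y)\ge0$, some $\hat y\in K$ satisfies $V_j(y)\le V_j(\hat y)+\gamma$ and $|s(x_l,y)-s(x_l,\hat y)|\le\gamma\e_l$ for all $l>j$.
\end{enumerate}
The first requirement is Taylor's theorem. The others can be met by hypothesis (i): as $\e_j\to0$ we have $h(x_j)\to0$, and $\{s(x_j,\cdot)\ge0\}$ enters every neighbourhood of $K$.

Offer each $p_j$, $j\ge1$, at markup $\e_jg/2$. By (1) and \eqref{gap}, type $x_j$ prefers option $j$ to every option $k<j$ by at least $\e_j(g/2-2\gamma)>0$. As markups increase with the index, he pays at least $\e_jg/2$. Thus $\Pl\ge Jg/2$.

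Now consider any deterministic menu. Let $x_j$ choose $y_j$ at markup $\pi_j$, so that $0\le\pi_j\le s(x_j,y_j)$, and take $\hat y_j$ from (3). Set $y_0=\hat y_0=\yn$ and $\pi_0=0$. For $k<j$, incentive compatibility, (i) and (1)--(3) give
\[
\pi_j\le s(x_j,y_j)-s(x_j,y_k)+\pi_k\le\e_j\big[V_j(\hat y_j)-V_j(\hat y_k)+5\gamma\big].
\]
Choose $k<j$ to maximize $\phi(\hat y_k)$. By (ii) the profit is
\[
\sum_j\frac{\pi_j}{\e_j}\le L\sum_j\Big(\phi(\hat y_j)-\max_{k<j}\phi(\hat y_k)\Big)_++5J\gamma\le L+1,
\]
since the middle sum adds up the increments of a running maximum in $[0,1]$. So $\Pd\le L+1$, while $Jg$ is arbitrarily large.
\end{proof}

To apply this proposition we need $b^*$-convex costs for which a given type breaks even on few products. Given $z\in X$ and a compact set $K\subset\cY$, put
\begin{equation}\label{cost}
m_y:=b(\cdot,y)-b(z,y),\qquad w:=\max_{y\in K}m_y,\qquad c_K(y):=\max_{x\in\cX}[b(x,y)-w(x)].
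\end{equation}
Then $c_K(y)-b(z,y)=\max(m_y-w)\ge0$. Equality holds exactly on the \emph{hull} $\hat K:=\{y\in\cY\mid m_y\le w\}$, which contains $K$. So for the cost $c_K$ and any $\yn\in K$, the function $s(z,\cdot)$ is non-positive and its zero set is $\hat K$. Comparing the directional derivatives of $m_y$ and $w$ at the interior point $z$, where both vanish, shows that
\begin{equation}\label{hull}
D_xb(z,\hat K)\subset\operatorname{conv}D_xb(z,K).
\end{equation}
Loeper \cite{L} showed that $\hat K$ can be disconnected when \hyp{A3w} fails. We need a sharper statement: it can consist of exactly three points in general position.

\begin{proof}[Proof of Theorem \ref{T:main}(c)]
Suppose $R(\xi,\eta)<0=\langle\xi,\eta\rangle$ at $(x,y)$; necessarily $n\ge2$. After moving the point slightly and adjusting $\eta$, we may assume $(x,y)\in X\times Y$. We use \eqref{cost} with $z=x$.

Let $y_t$, $|t|\le\rho$, be the segment based at $x$ with $y_0=y$ and $\dot y_0=\eta$. Let $P$ be a small non-zero multiple of the covector $\langle\xi,\cdot\rangle$, so $P\cdot\eta=0$. Let $P_t$ be its orthogonal projection onto $\dot y_t^\perp$, and define $z_t^\pm\in X$ by
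\[
D_yb(z_t^\pm,y_t)=D_yb(x,y_t)\pm P_t .
\]
Then $f'_{z^\pm_t}(t)=0$. By \eqref{identity}, $f''_{z_0^\pm}(0)<0$ if $P$ is small enough. Fix such a $P$. By continuity we may then fix $\rho$ so small that every $f_{z_t^\pm}$, $|t|\le\rho$, is strictly concave on $[-\rho,\rho]$. Thus
\begin{equation}\label{test}
m_{y_t}(z_t^\pm)>m_{y_{t'}}(z_t^\pm)\qquad\text{for distinct }t,t'\in[-\rho,\rho].
\end{equation}

Choose $y^k\to y_0$ in $Y$ with $D_xb(x,y^k)$ off the line through the two points $D_xb(x,y_{\pm\rho})$. Set $K_k:=\{y_{-\rho},y^k,y_\rho\}$. We claim that $\hat K_k=K_k$ for large $k$.

If not, along a subsequence there are points $u_k\in\hat K_k\setminus K_k$. By \eqref{hull} we may assume $u_k\to y_t$ for some $t\in[-\rho,\rho]$. In the limit $m_{y_t}\le\max\{m_{y_{-\rho}},m_{y_0},m_{y_\rho}\}$, so \eqref{test} forces $t\in\{-\rho,0,\rho\}$. Let $v_k$ be the point of $K_k$ tending to $y_t$. Passing to a further subsequence, $(u_k-v_k)/|u_k-v_k|$ tends to a unit vector $e$.

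For $z$ near either of $z_t^\pm$ and $k$ large, \eqref{test} shows that $v_k$ maximizes $v\mapsto m_v(z)$ over $K_k$. Hence $m_{u_k}(z)\le m_{v_k}(z)$. Dividing the difference by $|u_k-v_k|$ and letting $k\to\infty$ gives
\[
[D_yb(z,y_t)-D_yb(x,y_t)]\cdot e\le0 .
\]
By \hyp{B1} the bracket takes every value near $P_t$ and every value near $-P_t$. Adding the inequalities for $\pm P_t+\e e$, with $\e>0$ small, gives a contradiction. This proves the claim.

Fix a large $k$. Take $K=K_k$ and $c=c_K$, and name the three points $\yn,y_*,y^*$. Their images under $D_xb(x,\cdot)$ are affinely independent. So for each $\tau\in[1/4,3/4]$ we can take $z_\tau=x$, and find $\xi_\tau$ with $V_\tau(y_*)=\tau$ and $V_\tau(y^*)=1$. Proposition~\ref{P:unbounded} applies, with $\phi=0,\frac12,1$ at the three points and $L=2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:main}(a)]
Sufficiency of \hyp{B3} is the case $\Lambda=0$ of (b). For necessity, suppose $R(\xi,\eta)<0$ at a point $(x_0,\yn)$, which we may take in $X\times Y$. By (c) we may also assume \hyp{A3w}. Use $\yn$ as the null product and $c:=b(x_0,\cdot)$ as the cost, so that $s(x_0,\cdot)=0$.

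Let $x_a$ be a short segment based at $\yn$, leaving $x_0$ in the direction $\xi$. Let $y'$ be obtained from $\yn$ by a small displacement in the direction $\eta$. By \eqref{identity} with the variables interchanged, $a\mapsto s(x_a,y')$ is strictly concave. So there is a number $\lambda$ with $s(x_1,y')<\lambda<2s(x_{1/2},y')$. The gradient of $s(x_a,\cdot)$ at $\yn$ is $aP$ for a fixed $P\ne0$. Choose $e$ with $P\cdot e=-\lambda$. The lottery $p:=\e[y']+(1-\e)[\yn+\e e]$ satisfies
\[
s(x_a,p)=\e\,(s(x_a,y')-a\lambda)+O(\e^2),
\]
so $s(x_1,p)<0<s(x_{1/2},p)$ for small $\e>0$.

Give mass $1$ to $x_1$ and mass $e^{-\kappa_0}$ to $x_{1/2}$. Let $H:=h(x_1)$, which is positive since $P\ne0$ and $\yn\in Y$. Offer an efficient product for $x_1$ at markup $H$, and $p$ at markup $g:=\min\{H,s(x_{1/2},p)\}>0$. Then $x_1$ pays $H$ and $x_{1/2}$ pays at least $g$, so $\Pl>H$.

Suppose instead that $x_{1/2}$ pays $\pi>0$ for a product $y$ from a deterministic menu. Then $s(x_{1/2},y)\ge\pi$, so $\partial_as(x_a,y)\ge2\pi$ for some $a<1/2$. By Lemma~\ref{L:curv}(ii) and \eqref{ode}, $s(x_1,y)\ge\pi+e^{-\kappa_0}\pi$. Thus $x_1$ keeps a utility of at least $e^{-\kappa_0}\pi$, and pays at most $H-e^{-\kappa_0}\pi$. The profit is at most $H$, as it also is when $\pi=0$. Hence $\Pd\le H<\Pl$.
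\end{proof}

\begin{proof}[Proof of Corollary \ref{C:two}]
The preference $b_2$ inherits \hyp{B0}--\hyp{B2}. Its pairing and cross-curvature are the sums of those of the two factors, so it inherits \hyp{B3} too. If instead $R(\xi,\eta)<0$ somewhere for $b$, then the vectors $(\xi,\xi)$ and $(\eta,-\eta)$ violate \hyp{A3w} for $b_2$, as observed in \cite{KM2}. Now apply Theorem~\ref{T:main}.
\end{proof}

It remains to analyze the borderline. We first show that two types who agree along a segment of products are joined by a whole segment of such types.

\begin{lemma}[Flat rectangles]\label{L:flat}
Assume \hyp{A3w}. Let $y_t$ be a non-constant segment based at $x\in\cX$, and suppose $f_z$ is constant for some $z\in\cX$. Let $x_a$ be the segment from $x$ to $z$ based at $y_0$. Then every $f_{x_a}$ is constant. If $x_a\in X$, there is an increasing $C^1$ bijection $\tau_a$ of $[0,1]$ such that
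\begin{equation}\label{tau}
D_xb(x_a,y_t)=(1-\tau_a(t))\,D_xb(x_a,y_0)+\tau_a(t)\,D_xb(x_a,y_1).
\end{equation}
Both $\tau_a(t)$ and $\tau_a'(t)$ are continuous in $(a,t)$.
\end{lemma}

\begin{proof}
We have $f'_{x_a}(0)=af'_z(0)=0$, so \eqref{ode} gives $f_{x_a}(t)\ge f_{x_a}(0)$. On the other hand, $a\mapsto f_{x_a}(t)-f_{x_a}(0)$ vanishes at $a=0$ and $a=1$. Up to a constant it equals $b(x_a,y_t)-b(x_a,y_0)$, so it is non-positive by \eqref{ode} with the variables interchanged. Hence $f_{x_a}$ is constant.

Suppose $x_a\in X$. For every $x'\in\cX$, the function $t\mapsto b(x',y_t)-b(x_a,y_t)$ differs from $f_{x'}$ by a constant, and so is largest at an endpoint. Thus $y_t$ lies in the hull of $\{y_0,y_1\}$ formed at $x_a$, and \eqref{hull} gives \eqref{tau} with $\tau_a(t)\in[0,1]$. By \hyp{B1} the function $\tau_a$ is injective, and it fixes $0$ and $1$. Its regularity can be read from \eqref{tau}.
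\end{proof}

\begin{proof}[Proof of Theorem \ref{T:exact}: necessity]
By Theorem~\ref{T:main}(c) we may assume \hyp{A3w}. If \hyp{B3w} fails, Lemma~\ref{L:flat} applies with $x,z\in X$, and then all $x_a$ lie in $X$. Moreover $\tau_0(t_*)=t_*\ne\tau_1(t_*)$ for some $t_*\in(0,1)$. Hence the values $\tau_a(t_*)$ cover a compact interval $I\subset(0,1)$ of positive length.

Let $K:=\{y_t\mid0\le t\le1\}$, and put $\yn=y_0$, $y_*=y_{t_*}$, $y^*=y_1$ and $\phi(y_t)=t$. Because $f_{x_a}$ is constant, the costs $c_K$ formed at the various points $x_a$ differ only by additive constants, and so define the same $s$. By \eqref{hull} and \eqref{tau}, $K$ is its own hull at each $x_a$. So each $x_a$ satisfies hypothesis (i) of Proposition~\ref{P:unbounded}.

Given $\tau\in I$, choose $a$ with $\tau_a(t_*)=\tau$. Put $z_\tau=x_a$, and choose $\xi_\tau$ with $\xi_\tau\cdot[D_xb(x_a,y_1)-D_xb(x_a,y_0)]=1$. Then $V_\tau(y_t)=\tau_a(t)$, so (ii) holds with $L=\max_{a,t}\tau_a'(t)$. Therefore $\Gamma(b)=\infty$.
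\end{proof}

\begin{proof}[Proof of Theorem \ref{T:exact}: sufficiency]
Assume \hyp{B3w} and the additional hypotheses. For $|r|\le M$ set
\[
\omega(r):=\max\{(\ell-r)_+\mid\delta\le r\},
\]
the maximum being over a non-empty compact subset of $\cX^2\times\cY^2$. We first prove that $\omega(0)=0$ and $\omega(r)=o(|r|)$.

Suppose not. Then there are $\e>0$, numbers $r_k\to0$, and quadruples $(x^k,z^k;y_0^k,y_1^k)$ with
\begin{equation}\label{bad}
\delta_k\le r_k,\qquad\ell_k>r_k+\e|r_k| .
\end{equation}
We may assume the quadruples converge to $(x,z;y_0,y_1)$. For $v\in\cX$, let $f_v^k$ and $f_v$ denote the functions \eqref{f} formed with the segments $y^k_t$ and $y_t$, based at $x^k$ and $x$ respectively. In the limit $f_z'(0)\ge0\ge f_z(1)-f_z(0)$. By \eqref{ode}, $f_z$ is constant. We claim that
\begin{equation}\label{claim}
(f^k_{z^k})''\ge-\kappa_k\,|(f^k_{z^k})'|\ \text{ on }[0,1],\qquad\text{with }\kappa_k\to0 .
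\end{equation}
In view of \eqref{slope}, this will contradict \eqref{bad}.

If $x=z$ or $y_0=y_1$, the claim is part of Lemma~\ref{L:curv}(ii). Otherwise apply Lemma~\ref{L:flat}. Strict convexity of $X_{y_0}$ gives $x_a\in X$ for $0<a<1$. When reparameterized by $\tau_a$, the curve $y_t$ is a segment based at $x_a$, along which $b(x_{a'},\cdot)-b(x_a,\cdot)$ is constant. So \hyp{B3w} gives $\tau_a=\tau_{a'}$ for all $a,a'\in(0,1)$. Letting $a\to0$ in \eqref{tau} identifies this common function as $\tau_a(t)=t$. Letting $a\to1$ then shows that $y_t$ is a segment based at $z$. In other words,
\begin{equation}\label{critical}
D_v\big[f''_v(t)\big]\Big|_{v=z}=\frac{d^2}{dt^2}D_xb(z,y_t)=0\qquad\text{for all }t .
\end{equation}

By compactness it suffices to prove \eqref{claim} at the points of an arbitrary convergent sequence $t_k\to t$, along any subsequence of indices. Put $\beta_k:=(f^k_{z^k})'(t_k)$, which tends to $0$. The function $v\mapsto f'_v(t)$ vanishes at the interior point $x_{1/2}$, and has non-zero gradient by \hyp{B1}. So there are $v^\pm\in X$ with $\pm f'_{v^\pm}(t)>0$.

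The function $v\mapsto(f_v^k)'(t_k)$ is affine along segments based at $y^k_{t_k}$. Follow such a segment from $z^k$, towards $v^-$ if $\beta_k\ge0$ and towards $v^+$ otherwise. After a path of length $O(|\beta_k|)$ we reach a point $v^k\in\cX$ where this function vanishes. There $(f^k_{v^k})''(t_k)\ge0$, by Lemma~\ref{L:curv}(ii). The path shrinks to $z$, so \eqref{critical} shows that the gradient of $v\mapsto(f_v^k)''(t_k)$ tends to zero uniformly along it. Hence $(f^k_{z^k})''(t_k)\ge-o(1)|\beta_k|$. This proves \eqref{claim}, and with it our assertion about $\omega$.

Analyticity is needed only to obtain a rate. We use two standard facts \cite{BM} \cite{vdD}. First, the globally subanalytic sets include all semialgebraic sets and all bounded semianalytic sets, and are closed under Boolean operations, products and coordinate projections. Second, a real function on $(0,\e)$ with globally subanalytic graph either vanishes near $0$, or is asymptotic there to a non-zero multiple of a rational power.

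Since $\delta$ and $\ell$ are analytic near the compact semianalytic set $\cX^2\times\cY^2$, the first fact shows that $\omega$ has globally subanalytic graph. The second, applied on each side of zero, improves $\omega(r)=o(|r|)$ to $\omega(r)=O(|r|^{1+\alpha})$ for some $\alpha\in(0,1]$. As $\ell$ is bounded and $\delta\ge-M$, condition \eqref{holder} then holds for all $r\in\R$ once $A$ is large. Proposition~\ref{P:bounded} gives $\Gamma(b)<\infty$.
\end{proof}

\appendix
\section{A staircase of lotteries}

This appendix supplies the sequence used in the proof of Proposition~\ref{P:unbounded}. The idea is that of Hart and Nisan \cite{HN}, who place lotteries on a family of slowly expanding circular arcs. The version below uses parabolas, and works for any interval of types.

\begin{lemma}\label{L:stairs}
Let $I\subset(0,1)$ be a compact interval of positive length. Let $\mathcal T$ be the set of affine functions $\tau\mapsto p_1\tau+p_2$ with $p_1,p_2\ge0$ and $p_1+p_2\le1$. There is $\beta>0$ such that, for every integer $\nu\ge1$, with $J=\nu^3$ and $g=\beta/\nu^2$, one can find $\tau_1,\dots,\tau_J\in I$ and $u_0=0,u_1,\dots,u_J\in\mathcal T$ satisfying
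\[
u_j(\tau_j)\ge u_k(\tau_j)+g\qquad(0\le k<j\le J).
\]
In particular $Jg=\beta\nu$ is unbounded.
\end{lemma}

\begin{proof}
Let $\vartheta$ be the increasing affine map of $I$ onto $[0,1]$. For $1\le m\le\nu^2$ and $1\le i\le\nu$ put
\[
u_{m,i}(\tau):=\frac{1+\tau}3+\beta\Big[\frac m{\nu^2}+\vartheta(\tau)^2-\Big(\vartheta(\tau)-\frac i\nu\Big)^2\Big],
\qquad\tau_{m,i}:=\vartheta^{-1}(i/\nu).
\]
The bracket is affine in $\tau$, with coefficients bounded in terms of $I$ alone. Since $(1+\tau)/3$ is an interior point of the triangle $\mathcal T$, all these functions belong to $\mathcal T$ for some $\beta>0$ independent of $\nu$.

List the pairs $(m,i)$ in lexicographic order. If $(m',i')$ precedes $(m,i)$, then
\[
(u_{m,i}-u_{m',i'})(\tau_{m,i})=\beta\,\frac{m-m'+(i-i')^2}{\nu^2}\ge g .
\]
Also $u_{m,i}(\tau_{m,i})\ge g$, which covers the case $k=0$.
\end{proof}

\begin{thebibliography}{99}

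\bibitem{A} V. Augias. Ironing without concavity. arXiv:2612.15823 (2026).

\bibitem{BILW} M. Babaioff, N. Immorlica, B. Lucier and S.M. Weinberg. A simple and approximately optimal mechanism for an additive buyer. \emph{J. ACM} 67 (2020).

\bibitem{BBHM} M.-F. Balcan, A. Blum, J.D. Hartline and Y. Mansour. Reducing mechanism design to algorithm design via machine learning. \emph{J. Comput. System Sci.} 74 (2008) 1245--1270.

\bibitem{BM} E. Bierstone and P.D. Milman. Semianalytic and subanalytic sets. \emph{Publ. Math. IH\'ES} 67 (1988) 5--42.

\bibitem{BCKW} P. Briest, S. Chawla, R. Kleinberg and S.M. Weinberg. Pricing lotteries. \emph{J. Econom. Theory} 156 (2015) 144--174.

\bibitem{CMS} S. Chawla, D. Malec and B. Sivan. The power of randomness in Bayesian optimal mechanism design. \emph{Games Econom. Behav.} 91 (2015) 297--317.

\bibitem{vdD} L. van den Dries. A generalization of the Tarski--Seidenberg theorem, and some nondefinability results. \emph{Bull. Amer. Math. Soc.} 15 (1986) 189--193.

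\bibitem{FKM} A. Figalli, Y.-H. Kim and R.J. McCann. When is multidimensional screening a convex program? \emph{J. Econom. Theory} 146 (2011) 454--478.

\bibitem{GK} N. Guillen and J. Kitagawa. On the local geometry of maps with $c$-convex potentials. \emph{Calc. Var. Partial Differential Equations} 52 (2015) 345--387.

\bibitem{HN} S. Hart and N. Nisan. Selling multiple correlated goods: revenue maximization and menu-size complexity. \emph{J. Econom. Theory} 183 (2019) 991--1029.

\bibitem{J} B. Jullien. Participation constraints in adverse selection models. \emph{J. Econom. Theory} 93 (2000) 1--47.

\bibitem{KM1} Y.-H. Kim and R.J. McCann. Continuity, curvature, and the general covariance of optimal transportation. \emph{J. Eur. Math. Soc.} 12 (2010) 1009--1040.

\bibitem{KM2} Y.-H. Kim and R.J. McCann. Towards the smoothness of optimal maps on Riemannian submersions and Riemannian products (of round spheres in particular). \emph{J. Reine Angew. Math.} 664 (2012) 1--27.

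\bibitem{L} G. Loeper. On the regularity of solutions of optimal transportation problems. \emph{Acta Math.} 202 (2009) 241--283.

\bibitem{MTW} X.-N. Ma, N.S. Trudinger and X.-J. Wang. Regularity of potential functions of the optimal transportation problem. \emph{Arch. Ration. Mech. Anal.} 177 (2005) 151--183.

\bibitem{MP} K. Madar\'asz and A. Prat. Sellers with misspecified models. \emph{Rev. Econom. Stud.} 84 (2017) 790--815.

\bibitem{MV} A.M. Manelli and D.R. Vincent. Multidimensional mechanism design: revenue maximization and the multiple-good monopoly. \emph{J. Econom. Theory} 137 (2007) 153--185.

\bibitem{MR} E. Maskin and J. Riley. Monopoly with incomplete information. \emph{RAND J. Econom.} 15 (1984) 171--196.

\bibitem{MRZ} R.J. McCann, C. Rankin and K.S. Zhang. $C^{1,1}$ regularity for principal-agent problems. arXiv:2303.04937.

\bibitem{MZ} R.J. McCann and K.S. Zhang. On concavity of the monopolist's problem facing consumers with nonlinear price preferences. \emph{Comm. Pure Appl. Math.} 72 (2019) 1386--1423.

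\bibitem{P} B. Pass. Convexity and multi-dimensional screening for spaces with different dimensions. \emph{J. Econom. Theory} 147 (2012) 2399--2418.

\bibitem{RC} J.-C. Rochet and P. Chon\'e. Ironing, sweeping, and multidimensional screening. \emph{Econometrica} 66 (1998) 783--826.

\bibitem{S} R. Strausz. Deterministic versus stochastic mechanisms in principal-agent models. \emph{J. Econom. Theory} 128 (2006) 306--314.

\bibitem{T} J. Thanassoulis. Haggling over substitutes. \emph{J. Econom. Theory} 117 (2004) 217--245.

\bibitem{TW} N.S. Trudinger and X.-J. Wang. On the second boundary value problem for Monge--Amp\`ere type equations and optimal transportation. \emph{Ann. Sc. Norm. Super. Pisa Cl. Sci.} (5) 8 (2009) 143--174.

\bibitem{V} C. Villani. \emph{Optimal Transport: Old and New.} Springer, Berlin, 2009.

\bibitem{WY} T.-K.L. Wong and J. Yang. Pseudo-Riemannian geometry embeds information geometry in optimal transport. arXiv:1906.00030.

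\end{thebibliography}

\end{document}
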